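\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathbf{M}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cZ{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Overestimated Newton at the rate set by the minimizer]{Regularized Overestimated Newton at the Rate Set by the Spectrum at the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Regularized Overestimated Newton method (RON) of Duan and Lyu minimizes a convex function with Lipschitz Hessian using Hessian overestimates of the form rank $k$ plus shift. Its global rate, like that of the best accelerated methods with inexact Hessians, depends on the largest approximation error over a whole region. We show that the error at a single minimizer suffices, and that the low-rank matrix has to be paid for only once. If the $(k+1)$-st eigenvalue of the unknown Hessian at a minimizer is at most $\sigma$, our method reaches expected accuracy $\epsilon$ with
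$\tilde O(k+\sigma^{1/2}\epsilon^{-1/2}+\sigma^{2/9}\epsilon^{-4/9}+\epsilon^{-10/27})$
gradient evaluations in total, while storing a matrix of rank $\tilde O(k+1)$. No spectral decay is assumed at any other point. We prove a matching lower bound for all randomized algorithms whose gradients have inverse-polynomial precision.
\end{abstract}

\maketitle

\section{Introduction}
Let $f:\R^d\to\R$ be convex with $L_H$-Lipschitz Hessian, and consider the problem of finding
\[
\theta_*\in\argmin_{\theta\in\R^d}f(\theta)
\]
from a point $\theta_0$ with $\|\theta_0-\theta_*\|\le R$. When $d$ is large, the Hessian in Newton's method must be replaced by something cheaper. Duan and Lyu \cite{DL} insert a random overestimate $\hat B\succeq\nabla^2f$ into the regularized Newton method of Mishchenko \cite{Mi}. Their algorithm, rank-$k$ RON, takes $\hat B$ to be a rank-$k$ matrix plus a multiple of the identity. It rebuilds this matrix from $k$ Hessian columns in every iteration by randomly pivoted Cholesky (RPC) \cite{CETW}. Their global theorem \cite[Thm.~3.2]{DL} gives an expected gap $O(n^{-2})$ in a first phase and $O(\overline\varepsilon_{\E}/n)$ afterwards. Here $\overline\varepsilon_{\E}$ is the supremum of $\E\|\hat B-\nabla^2f\|$ over the initial level set.

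Acceleration improves both phases. If the error is at most $\overline\varepsilon$ everywhere, the method AINE \cite{AINE} has rate
\begin{equation}\label{eq:aine}
O\big(\overline\varepsilon R^2n^{-2}+L_HR^3n^{-7/2}\big),
\end{equation}
which is optimal for deterministic methods that know only this error bound.

For low-rank overestimates the supremum can be very pessimistic. The Hessian may have rank $k$ at $\theta_*$ while $\overline\varepsilon$ is of order $L_HR$, and then \eqref{eq:aine} gives only $n^{-2}$. Continuity of the Hessian does not remove the difficulty, because a point with a tiny gap can still be at distance of order $R$ from $\theta_*$.

In this paper we determine the global rate in terms of the spectrum of $\nabla^2f(\theta_*)$ alone. If its $(k+1)$-st eigenvalue is at most $\sigma$, the rate after $n\gtrsim k$ gradient evaluations is, up to logarithms,
\begin{equation}\label{eq:rate}
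\cR_\sigma(n):=\frac{\sigma R^2}{n^2}+\frac{\sqrt{\sigma L_HR}\,R^2}{n^{9/4}}+\frac{L_HR^3}{n^{27/10}}.
\end{equation}
Neither $\nabla^2f(\theta_*)$ nor its leading eigenspace is known to the method.

The method rests on a dichotomy. Let $v$ be a direction of large curvature at $x$, and evaluate the gradient at $x\pm v$. If this curvature has disappeared at $\theta_*$, the \emph{sum} of the two gradients separates $x$ from $\theta_*$ by a large margin. If it persists, their \emph{difference} is worth storing in the low-rank matrix, and only $\tilde O(k)$ such differences are needed. The method cannot tell the two cases apart, so it uses the sum in every iteration and stores a random subset of the differences.

\subsection{Contribution}
\begin{itemize}
\item (\textit{Global convergence}) An accelerated variant of rank-$k$ RON attains \eqref{eq:rate} up to logarithms (Thm.~\ref{thm:upper}). It improves both phases of the theorem of \cite{DL} for rank-$k$ RON and replaces $\overline\varepsilon_{\E}$ by the error at one minimizer. For the trace error of RPC, and with a growing rank, every term decays polynomially faster than $n^{-2}$ (Cor.~\ref{cor:ron}).
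\item (\textit{Cost}) The rank enters the number of gradients additively. The whole run makes $\tilde O(k+1)$ rank-one updates, whereas RON reads $k$ Hessian columns per iteration.
\item (\textit{Lower bound}) All three terms of \eqref{eq:rate} are necessary for randomized algorithms, even if near-optimal rank-$k$ overestimates are supplied for free (Thm.~\ref{thm:lower}).
\end{itemize}
The lower bound holds at every inverse-polynomial gradient precision, which includes the precision our method needs. We do not prove it for infinitely precise gradients. Our results concern low-rank overestimates and do not improve \eqref{eq:aine} for arbitrary ones. When $\overline\varepsilon$ is very small, \eqref{eq:aine} is the smaller bound.

\subsection{Related works}
${}$

\noindent\textbf{Inexact Hessians.} Accelerated methods and lower bounds under a uniform error bound appear in \cite{Ag24,AINE}, and parameter-free versions in \cite{Ag26}. Our outer loop is the proximal extragradient scheme of Monteiro and Svaiter \cite{MS}. It tolerates gradient noise as in \cite{Lan}.

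\noindent\textbf{Low-rank and lazy curvature.} The methods of \cite{DSJ,LZXYF} exploit spectral decay that holds at all points. Quasi-Newton methods \cite{JM} and lazy Hessians \cite{ZCLZ} beat $n^{-2}$ with a polynomial dependence on $d$. Without spectral assumptions, $n^{-2}$ is optimal for span methods with a fixed number of Hessian-vector products per step \cite{Tu}. Under a quadratic upper bound at the minimizers and no other smoothness, the optimal rate is $n^{-1}$ \cite{GTD}.

\noindent\textbf{Borrowed tools.} It is known that perturbed gradients drive iterates toward flat regions \cite{SAM,AJS,ZLJ}. We also use Schatten-norm smoothing \cite{Ne}, the log-determinant potential of \cite{HAK}, and Huber's thinning device \cite{Hu}. The lower bound uses the Wishart conditioning of \cite{BHSW} and random embeddings as in \cite{WS}.

\begin{table}[h]
\centering\small
\caption{Global rates with low-rank overestimates. In the first two rows $n$ counts iterations, each with a new overestimate. In the last two it counts gradients.}
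\begin{tabular}{|l|l|l|}
\hline
Method & Error $\varepsilon$ is measured & Rate\\ \hline
RON \cite{DL} & on the level set & $\varepsilon n^{-1}+n^{-2}$\\
AINE \cite{AINE} & everywhere & $\varepsilon n^{-2}+n^{-7/2}$\\
Cor.~\ref{cor:ron}(i) & at $\theta_*$ & $\tilde O(\varepsilon n^{-2}+\sqrt\varepsilon\, n^{-9/4}+n^{-27/10})$\\
Cor.~\ref{cor:ron}(ii), RPC error & at $\theta_*$ & $\tilde O(\varepsilon n^{-3}+\sqrt\varepsilon\, n^{-11/4}+n^{-27/10})$\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_{\M}^2=x^\top\M x$. The $j$-th largest eigenvalue of a symmetric matrix is $\sigma_j(\cdot)$, with $\sigma_j=0$ for $j>d$. The orthogonal projection onto a subspace $V$ is $P_V$, and $f^*=f(\theta_*)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

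\subsection{Organization}
Section~\ref{sec:alg} describes the method and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:impl} implements the two subroutines.

\section{RON with an accumulated low-rank overestimate}\label{sec:alg}

Let $L$ bound $\|\nabla^2f\|$, let $\sigma\ge\sigma_{k+1}(\nabla^2f(\theta_*))$, and let $\epsilon>0$. Put
\[
\cK:=2+d+(LR^2+L_HR^3)/\epsilon .
\]
We may assume $k\le d$ and $\sigma\le L$. We may also assume $\epsilon<LR^2/2$, since otherwise $\theta_0$ is already accurate, and $\epsilon\le L_HR^3$, by increasing $L_H$. Here and in Sections~\ref{sec:upper} and~\ref{sec:impl} we rescale so that $R=L_H=1$. Let $\cB$ be the closed unit ball around $\theta_0$.

Let $q$ be the least odd integer above $C_1\log\cK$, where $C_1$ is a large absolute constant. Set
\begin{gather*}
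N=\big\lceil q^5\big(k+1+(\sigma/\epsilon)^{1/2}+\sigma^{2/9}\epsilon^{-4/9}+\epsilon^{-10/27}\big)\big\rceil,\qquad \tau=1/N,\\
t=\min\{N^{-1},\epsilon^{1/2}N^{1/4}\},\qquad \Delta_i=L(1-\tau/2)^i,\qquad \Lambda_i=N^2\Delta_i .
\end{gather*}
Let $n_*$ be the first index with $\Delta_{n_*}\le\epsilon$. Then $n_*\le Nq$, and $\Delta_i\ge\epsilon/2$ for $i\le n_*$.

A \emph{state} is a triple $(x,\M,\Lambda)$ with $x\in\cB$, $\M\succeq I$ and $\Lambda\in\{\Lambda_0,\dots,\Lambda_{n_*}\}$. For a state define
\[
K=\Lambda I+\M^{-1/2}\nabla^2f(x)\M^{-1/2},\qquad \kappa=(\tr K^q)^{1/q},\qquad r=\kappa/\Lambda\ge1 .
\]
Since $d^{1/q}\le2$, we have $\|K\|\le\kappa\le2\|K\|$. In particular $\kappa\M$ overestimates $\nabla^2f(x)$. An \emph{ideal probe} draws independent $\xi\sim\mathrm{Exp}(1)$ and $u\sim\mathcal N(0,I)$ and forms
\begin{gather*}
\hat\kappa=\kappa\,\xi^{-1/q},\qquad v=t\,\M^{-1/2}(K/\hat\kappa)^{(q-1)/2}u,\\
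g=\frac{\nabla f(x+v)+\nabla f(x-v)}2,\qquad b=\frac{\nabla f(x+v)-\nabla f(x-v)}2,\qquad a=\frac{b}{\hat\kappa t}.
\end{gather*}
Lemma~\ref{lem:probe} implements a probe with $O(q^4)$ gradients, without knowing $\kappa$.

\medskip\noindent\textbf{Algorithm 1.} Set $x_0=z_0=\theta_0$ and $\M_0=I$. Perform the following steps for $i=1,\dots,n_*$, and return $x_{n_*}$.
\begin{enumerate}
\item (\textit{Proximal step}) Put $y_i=(1-\tau)x_{i-1}+\tau z_{i-1}$. By overestimated Newton steps (Lemma~\ref{lem:prox}), find $x_i=y_i+s_i\in\cB$ and $\nu_i$ in the normal cone of $\cB$ at $x_i$ such that
\begin{equation}\label{eq:prox}
\|\nabla f(x_i)+\nu_i+\Lambda_i\M_{i-1}s_i\|_{\M_{i-1}^{-1}}\le t^2 .
\end{equation}
\item (\textit{Learning}) Start from $\M=\M_{i-1}$ and repeat the following \emph{round}. Probe $(x_i,\M,\Lambda_i)$ and leave the loop with probability $\Lambda_i/(4\hat\kappa)$. If the loop continues, then with probability $(k+1)/N$ draw a fresh probe and replace $\M$ by $\M+aa^\top$. Let $\M_i$ be the final matrix and $\mathcal A_i$ the list of vectors added.
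\item (\textit{Dual step}) Take $g_i$ from a fresh probe of $(x_i,\M_i,\Lambda_i)$ and set
\[
z_i=\argmin_{z\in\cB}\Big\{\frac{\tau}{\Delta_i}\ip{g_i+\nu_i,z}+\frac12\|z-z_{i-1}\|_{\M_{i-1}}^2+\frac12\sum_{a\in\mathcal A_i}\ip{a,z-x_i}^2\Big\}.
\]
\end{enumerate}

As in \cite{DL}, all matrices that are inverted have the form low rank plus shift. Suppose $\M-I$ has rank $j$ and is stored through its eigendecomposition. Then a product or solve costs $O(d(j+1))$ operations and a rank-one update costs $O(d(j+1)^2)$. The constraint $\cB$ adds one scalar equation for its multiplier.

\section{Main results}\label{sec:main}

\noindent\textbf{A1} (Smooth objective). The function $f$ is convex and twice differentiable on $\R^d$, with $\|\nabla^2f\|\le L$ and $L_H$-Lipschitz Hessian. It has a minimizer $\theta_*$ with $\|\theta_0-\theta_*\|\le R$.

\smallskip\noindent\textbf{A2} (Spectrum at the minimizer). $\sigma_{k+1}(\nabla^2f(\theta_*))\le\sigma$.

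\smallskip
In \cite{DL} smoothness is assumed on a compact level set. We assume it on $\R^d$ and need no compactness. The minimizer need not be isolated. The numbers $L,L_H,R,k,\sigma$ are inputs, and $L$ and $d$ enter only through logarithms. A gradient oracle has \emph{precision} $\beta$ if every answer is within $\beta$ of the true gradient. The errors may depend on the past. Exact gradients have every precision.

\begin{theorem}[Global convergence]\label{thm:upper}
There are absolute constants $C,p_0$ with the following property. Assume A1, A2 and gradient precision $\cK^{-p_0}\epsilon/R$. Then Algorithm 1, run with accuracy parameter $\epsilon/(C\log^2\cK)$, returns $\hat\theta$ with $\E f(\hat\theta)-f^*\le\epsilon$. The expected number of gradient evaluations is at most
\[
C(\log\cK)^{C}\Big[k+1+\Big(\frac{\sigma R^2}{\epsilon}\Big)^{1/2}+\Big(\frac{\sigma L_HR^5}{\epsilon^2}\Big)^{2/9}+\Big(\frac{L_HR^3}{\epsilon}\Big)^{10/27}\Big].
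\]
The expected number of rank-one updates is at most $C(k+1)\log^2\cK$.
\end{theorem}

We next express this through the overestimation error of \cite{DL}. For $H=\nabla^2f(\theta)$ and $k\ge1$, that paper considers two overestimates $\hat B=\hat H+\rho I$. In \emph{truncation}, $\hat H$ is the best rank-$k$ approximation and $\rho=\sigma_{k+1}(H)$. In \emph{RPC}, $\hat H\preceq H$ is a $k$-column Nystr\"om approximation and $\rho=\tr(H-\hat H)$. Let
\[
\varepsilon_*:=\E\|\hat B(\theta_*)-\nabla^2f(\theta_*)\|\le\overline\varepsilon_{\E}.
\]
Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2+d+n+L/(L_HR))$, and any known upper bound can be used in place of $\varepsilon_*$.

\begin{corollary}[Rates from the error at the minimizer]\label{cor:ron}
Assume A1 and $n\ge\tilde\Omega(k)$. With $n$ gradients in expectation, Algorithm 1 achieves the following expected gaps.
\begin{itemize}
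\item[(i)] For either overestimate: $\tilde O(\cR_{\varepsilon_*}(n))$, with expected rank $\tilde O(k)$.
\item[(ii)] For RPC, with expected rank at most $n$:
\[
\tilde O\Big(\frac{\varepsilon_*R^2}{n^3}+\frac{\sqrt{\varepsilon_*L_HR}\,R^2}{n^{11/4}}+\frac{L_HR^3}{n^{27/10}}\Big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $H=\nabla^2f(\theta_*)$. In both cases $H-\hat H$ is positive semidefinite and singular, so $\|\hat B-H\|=\rho\ge\sigma_{k+1}(H)$. Solving the bound of Theorem~\ref{thm:upper} for $\epsilon$ gives (i). For RPC, $\rho\ge\sum_{j>k}\sigma_j(H)$, so $\sigma_{2j+1}(H)\le\varepsilon_*/j$ for $j\ge k$. For (ii), apply the theorem with rank parameter $2j$, where $j$ is $n$ divided by a suitable polylogarithm.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $p\ge1$ there is $C_p$ such that the following holds. Let $n\ge1$, $0\le k\le n$, $\sigma\ge0$ and $L_H,R>0$. There are $d$, $L$ and $\epsilon\ge\cR_\sigma(n)/C_p$, with $\cK\le(C_pn)^{49}$, such that for every randomized algorithm making $n$ queries one can find
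\begin{itemize}
\item a function $f$ satisfying A1, with $\|\nabla^2f(\theta_*)\|\le\sigma$ and $\operatorname{rank}\nabla^2f(\theta_*)\le C_pn$, and
\item a gradient oracle of precision $\cK^{-p}\epsilon/R$,
\end{itemize}
for which the output has gap at least $8\epsilon$ with probability at least $0.7$. This remains true if every query also returns an overestimate of the form rank at most $k$ plus shift, with error at most $C\sigma_{k+1}(\nabla^2f(\theta))$.
\end{theorem}

By Markov's inequality, Theorem~\ref{thm:lower} excludes expected gap $\epsilon$ with $n/4$ expected queries. For $p\ge p_0$ it therefore matches Theorem~\ref{thm:upper} in the same oracle model. More generally, prescribe any nonincreasing bounds $\sigma_j(\nabla^2f(\theta_*))\le\lambda_j$. The optimal rate then lies between $\cR_{\lambda_{\lceil C_pn\rceil}}(n)$ and $\cR_{\lambda_j}(n)$ with $j=\tilde\Omega(n)$, up to logarithmic factors.

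\section{Global convergence for convex objectives}\label{sec:upper}

Let $T=\min\{(\epsilon/\sigma)^{1/2},\epsilon^{1/3}\}$. The choice of $N$ gives $\epsilon N^{27/10}\ge q^{13}$, $NT\ge q^5$ and $N^{9/4}\epsilon^{1/2}T\ge1$. Hence, for $i\le n_*$,
\begin{equation}\label{eq:par}
\frac{t^4}{\Lambda_i}\le4\tau\Delta_i,\qquad t\le\frac1N\le\frac{T}{q^5},\qquad N^2tT\ge1,\qquad \Lambda_i\ge\frac qN,\qquad \Lambda_iN^3t^2\ge q^{12}.
\end{equation}
The last inequality uses $\epsilon N^5t^2=\min\{\epsilon N^3,\epsilon^2N^{11/2}\}$.

Call a quantity \emph{negligible} if it is at most $C\cK^{C}e^{-cq}$. For large $C_1$, such a quantity is smaller than any fixed negative power of $\cK N$. The inequalities between expectations in this section hold up to negligible additive terms, which we omit. We prove Lemmas~\ref{lem:pot} and~\ref{lem:cut} for the ideal probe. By Lemma~\ref{lem:probe} they also hold for the implemented one.

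The function $f_v(x):=\frac12(f(x+v)+f(x-v))$ is jointly convex in $(x,v)$, and its partial gradients are $g$ and $b$. With $H=\nabla^2f(x)$, convexity and Taylor's theorem give
\begin{equation}\label{eq:taylor}
f_v(x)\ge f(x),\qquad \ip{b,v}\ge0,\qquad \|g-\nabla f(x)\|\le\tfrac12\|v\|^2,\qquad\|b-Hv\|\le\tfrac12\|v\|^2 .
\end{equation}
Recall also that $\|\cdot\|_{\M^{-1}}\le\|\cdot\|\le\|\cdot\|_{\M}$.

Put $\bar u=\xi^{(q-1)/(2q)}u$, so that $\E\bar u\bar u^\top=mI$ for a number $m\in[\frac12,1]$. Let $q'=q/(q-1)$ and $\mathcal D=\{\rho\succeq0:\tr\rho^{q'}\le1\}$. Every $\rho\in\mathcal D$ has $\tr\rho\le d^{1/q}\le2$, so each fixed moment of $\|\rho^{1/2}\bar u\|$ is bounded by a constant. The probe direction can be written as
\[
v=t\M^{-1/2}\rho_x^{1/2}\bar u,\qquad\rho_x:=(K/\kappa)^{q-1}\in\mathcal D.
\]
Our potential is the objective with a curvature penalty:
\[
F_{\M,\Lambda}(x):=\sup_{\rho\in\mathcal D}\mathcal F(x,\rho),\qquad
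\mathcal F(x,\rho):=\E f\big(x+t\M^{-1/2}\rho^{1/2}\bar u\big)+\frac m2\Lambda t^2\tr\rho .
\]

\begin{lemma}[Potential]\label{lem:pot}
Fix a state and write $F=F_{\M,\Lambda}$.
\begin{itemize}
\item[(i)] $f(x)\le F(x)\le f(x)+C\kappa t^2$, and $\E\|g-\nabla f(x)\|^2\le Ct^4$.
\item[(ii)] If $\M'\succeq\M$ and $\Lambda'\le\Lambda$, then $F_{\M',\Lambda'}\le F$.
\item[(iii)] $F(x')\ge F(x)+\ip{\E g,x'-x}-Cqt^4/\Lambda$ for all $x'\in\cB$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, the function $v\mapsto f_v(x)-f(x)-\frac12v^\top Hv$ has gradient of norm at most $\frac12\|v\|^2$. Since $\bar u$ is symmetric, Cauchy--Schwarz gives
\begin{equation}\label{eq:expand}
\mathcal F(x,\rho)=f(x)+\frac m2t^2\tr(K\rho)+e(\rho),\qquad |e(\rho)-e(\rho')|\le Ct^3\|\rho^{1/2}-\rho'^{1/2}\|_F,
\end{equation}
with $e(0)=0$. H\"older's inequality gives $\tr(K\rho)\le\kappa=\tr(K\rho_x)$ on $\mathcal D$. As $t\le\Lambda\le\kappa$, part (i) follows from this and \eqref{eq:taylor}.

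For (ii), take $\rho'\in\mathcal D$ and let $\Sigma'=\M'^{-1/2}\rho'\M'^{-1/2}$. Since $\Sigma'^{1/2}\M\Sigma'^{1/2}\preceq\Sigma'^{1/2}\M'\Sigma'^{1/2}$, the ordered eigenvalues of $\M^{1/2}\Sigma'\M^{1/2}$ are at most those of $\rho'$. Raise them to those of $\rho'$, keeping the eigenvectors. The resulting $\rho\in\mathcal D$ satisfies $\tr\rho=\tr\rho'$ and $\M^{-1/2}\rho\M^{-1/2}\succeq\Sigma'$. Given $\xi$, the perturbation is Gaussian, and a larger covariance does not decrease the mean of a convex function.

For (iii), let $B(\alpha,\beta)$ be the Bregman divergence of $s\mapsto s^{q'}/q'$ on $[0,\infty)$, and let $\gamma=\max\{\alpha,\beta\}$. The second derivative is at least $\gamma^{q'-2}/(q-1)$ on $(0,\gamma]$. Therefore
\[
B(\alpha,\beta)\ge\frac{\gamma^{1/(q-1)}}{2q}\big(\sqrt\alpha-\sqrt\beta\big)^2\ge\frac1{4q}\Big[\big(\sqrt\alpha-\sqrt\beta\big)^2-2^{1-q}\Big],
\]
where the last step distinguishes whether $\gamma\ge2^{1-q}$. Apply this to every pair consisting of an eigenvalue of $\rho\in\mathcal D$ and one of $\rho_x$. Weight each pair by the squared inner product of the eigenvectors and sum. Using $\rho_x^{q'-1}=K/\kappa$ and $\tr\rho^{q'}\le1=\tr\rho_x^{q'}$, we obtain
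\[
1-\frac{\tr(K\rho)}\kappa\ge\frac{\delta^2-d\,2^{1-q}}{4q},\qquad\delta:=\|\rho^{1/2}-\rho_x^{1/2}\|_F .
\]
The term $d2^{1-q}$ is negligible. By \eqref{eq:expand},
\[
\mathcal F(x,\rho)-\mathcal F(x,\rho_x)\le Ct^3\delta-\frac{\kappa t^2}{16q}\delta^2\le\frac{Cqt^4}{\Lambda}.
\]
With $\rho_x$ held fixed, $\mathcal F(\cdot,\rho_x)$ is a convex minorant of $F$ whose gradient at $x$ is $\E g$. This proves (iii).
\end{proof}

By A2 there is a subspace $\cZ$ of codimension $k$ on which $h^\top\nabla^2f(\theta_*)h\le\sigma\|h\|^2$. It is used only in the analysis. For a state, put $w=x-\theta_*$ and $\|a\|_{\cZ}=\max\{\ip{a,h}:h\in\cZ,\ \|h\|_{\M}\le1\}$. Define
\[
S=\E\big[\ip{g,w}+2\ip{b,v}\big],\qquad \chi=\E\|a\|_{\cZ},\qquad
\iota=\E\log\frac{1+\|a\|_{\M^{-1}}^2}{1+\|a\|_{\cZ}^2}\ge0 .
\]
The next lemma is the dichotomy described in the introduction.

\begin{lemma}[Sums and differences]\label{lem:cut}
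For every state, $S\ge0$ and the following hold.
\begin{itemize}
\item[(i)] $\ip{\E g,w}\ge S-C\kappa t^2$, and $S\ge F_{\M,\Lambda}(x)-f^*-\epsilon-C\kappa t^2+\frac12\kappa tT\chi$.
\item[(ii)] $r\,\E\ip{a,w}^2\le4NS/(q\Lambda)$.
\item[(iii)] $1\le C(\iota+\chi+1/r)$.
\end{itemize}
\end{lemma}
\begin{proof}
Outside an event of probability $e^{-cq}$ we have $\kappa/2\le\hat\kappa\le2\kappa$ and $\|v\|_{\M}\le qt$. By Cauchy--Schwarz, that event contributes negligibly. Write $S_v=\ip{g,w}+2\ip{b,v}$.

(i) By \eqref{eq:taylor}, $\E\ip{b,v}\le C\kappa t^2$, which is the first claim. If $h\in\cZ$ and $\|h\|_{\M}\le T$, then $f_h(\theta_*)\le f^*+\sigma T^2/2+T^3/6\le f^*+\epsilon$. Joint convexity gives
\[
f_h(\theta_*)\ge f_v(x)-\ip{g,w}+\ip{b,h-v}.
\]
Maximizing over $h$ yields $S_v\ge f(x)-f^*-\epsilon+T\|b\|_{\cZ}$. Now use $b=\hat\kappa ta$ and Lemma~\ref{lem:pot}(i).

(ii) Let $Y=\ip{b,w}$. We bound $Y$ in two ways. The numbers
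\[
D_\pm=f(x)-f(x\pm v)\pm\ip{\nabla f(x\pm v),v}
\]
are nonnegative, and their sum is at most $2\ip{b,v}$. Convexity between $x\pm v$ and $\theta_*$ gives $\ip{g\pm b,w}\ge-D_\pm$. Hence
\begin{equation}\label{eq:Y1}
|Y|\le S_v ,
\end{equation}
and in particular $S\ge0$.

For the second bound let $\psi=w^\top Hw$. Since $\|w\|\le2$ and $\nabla f(\theta_*)=0$,
\[
S_v+q^2t^2\ge\ip{\nabla f(x),w}=\int_0^1w^\top\nabla^2f(x-sw)w\,ds\ge\int_0^1(\psi-8s)_+\,ds\ge\min\Big\{\frac{\psi^2}{16},\frac\psi2\Big\}.
\]
Moreover $|Y|\le qt\sqrt{\kappa\psi}+q^2t^2$ by \eqref{eq:taylor}. As $qt\le\min\{1,\kappa\}$, it follows that
\begin{equation}\label{eq:Y2}
Y^2\le C\kappa q^2t^2\big(\sqrt{S_v}+qt+S_v\big).
\end{equation}

Put $S_0=\kappa t^2N/q$, so that $N^2S_0\ge q^{11}$ by \eqref{eq:par}. If $S_v\le S_0$, then \eqref{eq:Y1} gives $Y^2\le S_0S_v$. If $S_v>S_0$, the bracket in \eqref{eq:Y2} is at most $S_v(Nq^{-11/2}+Nq^{-10}+1)\le3NS_vq^{-5}$. For large $q$ this again gives $Y^2\le S_0S_v$. Thus
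\[
r\ip{a,w}^2\le\frac{4Y^2}{\Lambda\kappa t^2}\le\frac{4NS_v}{q\Lambda}.
\]

(iii) Let $v'=\M^{1/2}v$. Then $\|Kv'\|^2=\kappa^2t^2\xi^{1-1/q}u^\top(K/\kappa)^{q+1}u$, and $\tr(K/\kappa)^{q+1}\ge d^{-1/q}\ge\frac12$. By the Paley--Zygmund inequality, $\|Kv'\|\ge c\kappa t$ with probability at least $c$. By \eqref{eq:taylor}, $\E\|\M^{-1/2}b-Kv'\|\le C\Lambda t$. If $r$ exceeds a large constant, Markov's inequality therefore gives $\E\log(1+\|a\|_{\M^{-1}}^2)\ge c$. Since $\log(1+s^2)\le s$ for $s\ge0$, we get $\iota+\chi\ge c$. For smaller $r$, the term $1/r$ suffices.
\end{proof}

From now on, a subscript $i$ on $r,\kappa,\chi,S$ refers to the state $(x_i,\M_i,\Lambda_i)$. Let $\mathcal T$ be the total number of rounds in the run.

\begin{lemma}[Counting rounds]\label{lem:rounds}
For every nonnegative function $\varphi$ of the state and every $i\ge1$,
\begin{equation}\label{eq:rounds}
\E[r_i\varphi_i]\le\E\sum_{\textup{rounds of iteration }i}\varphi\le9\,\E[r_i\varphi_i].
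\end{equation}
Moreover, $\E\sum_{i\ge1}r_i\le\E\mathcal T\le C\big(Nq+\E\sum_{i\ge1}r_i\chi_i\big)$.
\end{lemma}
\begin{proof}
Let $\pi$ be the probability of leaving the loop, given the state at the start of a round. By Lemma~\ref{lem:probe}, $\pi\le\frac12$ and $\frac19\le\pi r\le1$. Since $r\le2(1+L/\Lambda)$, the loop ends almost surely and $\E\mathcal T\le(\cK N)^C$. Exactly one round of each iteration leaves the loop, and it does not change the state. Hence $\E\sum\pi r\varphi=\E[r_i\varphi_i]$, which proves \eqref{eq:rounds}.

Let $\Theta(\M)=\log\det\M-\log\det(\M|_{\cZ})$, where $\M|_{\cZ}$ is the compression of $\M$ to $\cZ$. This is the log-determinant of a $k\times k$ Schur complement. So $\Theta(I)=0$ and $\Theta(\M)\le k\log\|\M\|$. The implemented probe has $\|a\|\le(\cK N)^C$, and Jensen's inequality gives $\E\Theta(\M_{n_*})\le Ckq$.

By the matrix determinant lemma, an update increases $\Theta$ by $\iota$ in conditional expectation. Each round makes an update with probability at least $(k+1)/(2N)$. The sum of $\iota$ over all rounds thus has expectation at most $CNq$. Now sum Lemma~\ref{lem:cut}(iii) over all rounds. Apply \eqref{eq:rounds} with $\varphi=\chi$, $\varphi=1/r$ and $\varphi=1$, and use $n_*\le Nq$.
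\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Write $w_i=x_i-\theta_*$, $\hat g=g_i+\nu_i$, and
\[
Z_i=\tfrac12\|z_i-\theta_*\|_{\M_i}^2,\qquad A_i=F_{\M_i,\Lambda_i}(x_i)-f^*\ge0 .
\]
The objective of the dual step is $1$-strongly convex for $\|\cdot\|_{\M_i}$. Comparing its values at $z_i$ and $\theta_*$ gives
\[
Z_i\le Z_{i-1}-\frac{\tau}{\Delta_i}\ip{\hat g,z_{i-1}-\theta_*}+\frac{\|\hat g\|^2_{\M_{i-1}^{-1}}}{2\Delta_i\Lambda_i}+\frac12\sum_{a\in\mathcal A_i}\ip{a,w_i}^2 .
\]
Put $d_i=(1-\tau)(x_i-x_{i-1})+\tau w_i$. Then $\tau(z_{i-1}-\theta_*)=d_i-s_i$ and $\ip{\nu_i,d_i}\ge0$. Also
\[
\ip{\hat g,s_i}+\frac{\|\hat g\|^2_{\M_{i-1}^{-1}}}{2\Lambda_i}
=\frac{\|\hat g+\Lambda_i\M_{i-1}s_i\|^2_{\M_{i-1}^{-1}}}{2\Lambda_i}-\frac{\Lambda_i}2\|s_i\|^2_{\M_{i-1}} .
\]
By \eqref{eq:prox}, Lemma~\ref{lem:pot}(i) and \eqref{eq:par}, the first term on the right has mean at most $C\tau\Delta_i$. By \eqref{eq:rounds} and Lemma~\ref{lem:cut}(ii),
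\[
\frac12\E\sum_{a\in\mathcal A_i}\ip{a,w_i}^2\le\frac{18\tau}{q\Delta_i}\E S_i\le\frac{\tau}{2\Delta_i}\E S_i .
\]
Therefore
\begin{equation}\label{eq:step}
\E\Big[Z_i-Z_{i-1}+\frac{N^2}2\|s_i\|^2_{\M_{i-1}}+\frac{\ip{g_i,d_i}-\tau S_i/2}{\Delta_i}\Big]\le C\tau .
\end{equation}

Condition on everything before the probe that produces $g_i$. By Lemma~\ref{lem:pot}(ii),(iii), the conditional mean of $\ip{g_i,x_i-x_{i-1}}$ is at least $A_i-A_{i-1}-Cq\tau\Delta_i$. By Lemma~\ref{lem:cut}(i), that of $\ip{g_i,w_i}-S_i/2$ is at least
\[
\tfrac12A_i-\Delta_i-C\kappa_it^2+\tfrac14\kappa_itT\chi_i .
\]
Let $V_i=Z_i+(1-\tau/2)A_i/\Delta_i$. We have $\kappa_i=r_iN^2\Delta_i$ and $(1-\tau)/\Delta_i\le(1-\tau/2)/\Delta_{i-1}$. So \eqref{eq:step} gives
\[
\E\Big[V_i-V_{i-1}+\frac{N^2}2\|s_i\|^2_{\M_{i-1}}+\frac\tau4N^2tT\,r_i\chi_i\Big]\le Cq\tau+C\tau N^2t^2\,\E r_i .
\]

Sum over $1\le i\le n_*$. Since $r_0\le4$, Lemma~\ref{lem:pot}(i) gives $V_0\le C$. By Lemma~\ref{lem:rounds} and \eqref{eq:par},
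\[
C\tau N^2t^2\,\E\sum_ir_i\le Cq+Cq^{-5}\tau N^2tT\,\E\sum_ir_i\chi_i ,
\]
and the last term can be absorbed on the left. As $N^2tT\ge1$, we conclude that
\begin{equation}\label{eq:final}
\E V_{n_*}+N^2\,\E\sum_i\|s_i\|^2_{\M_{i-1}}+\tau\,\E\sum_ir_i\chi_i\le Cq^2 .
\end{equation}

In particular $\E f(x_{n_*})-f^*\le\E A_{n_*}\le Cq^2\epsilon$. Lemma~\ref{lem:rounds} now gives $\E\mathcal T\le CNq^2$. In expectation, the probes thus cost $O(Nq^6)$ gradients and there are $O((k+1)q^2)$ updates. Since $\Lambda_i\ge1/N$, Lemma~\ref{lem:prox} bounds the cost of the $i$-th proximal step by $Cq(r_{i-1}+N^2\|s_i\|^2_{\M_{i-1}})$. By \eqref{eq:final}, these steps cost $O(Nq^3)$ gradients in expectation. Replacing $\epsilon$ by $\epsilon/(C\log^2\cK)$ and undoing the rescaling finishes the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}

The hard instance is a random least-squares problem with an extra matrix variable. Raising that variable lowers the curvature, and at the minimizer it is raised on a whole hidden subspace. An algorithm can raise it only in the directions it has already found.

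Notation in this section is local. Let $N=C_pn$ for a large integer $C_p$. Let $D=N^{24}$ and $1\le\mu\le N^{1/5}$.

Let $G=\sqrt N\,[A,-b]$ be an $N\times(N+1)$ standard Gaussian matrix. We use two standard facts. The singular values of an $N\times j$ standard Gaussian matrix, $j\le N$, lie within $\sqrt j+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}. For $j=N$, the least one is below $s/\sqrt N$ with probability at most $Cs$ \cite{Ed}. Also, the kernel of $G$ is a uniformly random line, spanned by $(A^{-1}b,1)$. Put $W=A^\top A$. For a small constant $c_0$, with probability at least $0.9$,
\begin{equation}\label{eq:good}
\|A\|\le3,\quad\|A^{-1}\|\le N/c_0,\quad\sigma_{\lfloor N/4\rfloor}(W)\ge\tfrac1{16},\quad c_0\sqrt N\le\|A^{-1}b\|\le\sqrt N/c_0 .
\end{equation}
We construct the function on this event.

Let $Q\in\R^{D\times N}$ be an independent, uniformly random matrix with orthonormal columns. The variable is $\theta=(y,X)$, where $y\in\R^D$ and $X$ is a symmetric $D\times D$ matrix with the Frobenius norm. Thus $d\le N^{48}$. Put
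\[
y_0=\mu A^{-1}b,\qquad \theta_0=0,\qquad\theta_*=(Qy_0,\mu QQ^\top),\qquad\varrho=2\mu\sqrt N/c_0\ge\|\theta_*\|,
\]
and abbreviate
\[
X'=Q^\top XQ,\qquad r=A(Q^\top y-y_0),\qquad\alpha=\ip{Q^\top y,y_0}/\|y_0\|^2 .
\]

Fix a smooth convex $h:\R\to[0,\infty)$ with $h=0$ on $(-\infty,0]$ and $h(s)=s-\frac12$ for $s\ge1$. For a symmetric $j\times j$ matrix $Z$, let
\[
\Psi(Z)=\sqrt{1+\tr h(Z)^2}-1 .
\]
This is a symmetric convex function of the eigenvalues, hence convex. It satisfies $\sigma_1(Z)-\frac32\le\Psi(Z)\le\sqrt j\,\sigma_1(Z)_+$ and $\Psi\ge0$.

The derivatives of $\Psi$ of orders one to three are bounded by absolute constants. Indeed, the gradient of $\tr h(Z)^2$ has norm at most $2\sqrt{\tr h(Z)^2}$. The divided-difference formulas for matrix functions \cite{Bh} bound its derivative of order $l\in\{2,3\}$ in direction $E$ by $\sup|(h^2)^{(l)}|\,\|E\|_F^l$. The chain rule gives the claim.

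Define the convex functions
\[
\Pi=\Psi(-100X)+h(\|\theta\|/\varrho-1),\qquad\Omega=3\|r\|^2+\Pi-1 .
\]
On $\{\Pi<4\}$ we have $X\succeq-0.055I$ and $\|\theta\|\le5.5\varrho$. Hence $J:=I+AX'A^\top\succeq\frac12I$ there, and the matrix-fractional function
\[
\Phi=r^\top J^{-1}r\le2\|r\|^2
\]
is convex on this set. With $u=A^\top J^{-1}r$, its derivatives are
\begin{equation}\label{eq:dPhi}
\nabla\Phi=\big(2Qu,\,-Quu^\top Q^\top\big),\qquad
D^2\Phi[(\dot y,\dot X)]^2=2\big\|J^{-1/2}A(Q^\top\dot y-\dot X'u)\big\|^2 .
\end{equation}
Furthermore $Q^\top y-y_0=(A^{-1}+X'A^\top)J^{-1}r$ and $\|J^{-1}r\|^2\le2\Phi$. Thus $|1-\alpha|\,\|y_0\|\le CN\sqrt\Phi$. For a small constant $c_1$ this gives
\begin{equation}\label{eq:gap}
\Phi\ge16\eta(1-\alpha)^2,\qquad\eta:=c_1\mu^2/N .
\end{equation}
Finally let
\[
\Gamma=\eta\,\Psi\big(20[(\alpha-\tfrac12)I-X'/\mu]\big),\qquad
g=\begin{cases}\Phi+\Gamma+h(\Omega-\Phi-\Gamma)&\text{if }\Pi<4,\\ \Omega-\frac12&\text{if }\|r\|^2+\Pi>3.\end{cases}
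\]

\begin{lemma}[The hard function]\label{lem:hard}
The function $g$ is well defined, smooth and convex. Its second and third derivatives are bounded by absolute constants. It attains its minimum $0$ at $\theta_*$, where its Hessian has rank at most $N$ and norm at most $2/\mu$. If $\mu=N^{1/5}$, then $\hat g=\eta h(g/\eta)$ has the same properties and $\nabla^2\hat g(\theta_*)=0$.
\end{lemma}
\begin{proof}
On $\{\Pi<4\}$ we have $|\alpha|\le C$, so $\Gamma\le C\eta\sqrt N\le CN^{-1/10}\le1$. Where both cases apply, $\Omega-\Phi-\Gamma\ge\|r\|^2+\Pi-2>1$, and the two formulas agree. The map $(s,s')\mapsto s+h(s'-s)$ is convex and nondecreasing in each variable. So $g$ is smooth and locally convex, hence convex.

The argument of $\Psi$ in $\Gamma$ is affine in $\theta$, with linear part of norm at most $C/\mu$. On $\{\|r\|^2+\Pi\le3\}$, the derivatives of orders one to three of $\Phi,\Gamma,\Omega$ are therefore bounded. Elsewhere $g=\Omega-\frac12>\frac32$, and $\Omega$ has bounded derivatives of orders two and three. In both regions $g\ge0$. Near $\theta_*$ we have $\Gamma=0$ and $\Omega<0$, so $g=\Phi$. At $\theta_*$ we have $r=u=0$ and $X'=\mu I$, and \eqref{eq:dPhi} gives the claims on the Hessian.

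Now let $\mu=N^{1/5}$, so that $\eta=c_1\mu^{-3}$. Consider a point with $g\le\eta$. By \eqref{eq:gap}, $\alpha\ge\frac34$. Then $\Gamma\le\eta$ forces $X'\succeq\mu I/8$, so $\|\nabla^2\Phi\|\le C/\mu$ by \eqref{eq:dPhi}. Also $\|\nabla^2\Gamma\|\le C/\mu$.

Since $h(s)=\int_0^\infty s'h''(s-s')\,ds'$ and $h'''$ is bounded, we have $h''\le Ch^{1/3}$. Since $h\ge0$ and $h''$ is bounded, $h'\le Ch^{1/2}$. As $h(\Omega-\Phi-\Gamma)\le\eta$, the chain rule gives $\|\nabla^2g\|\le C/\mu$ throughout $\{g\le\eta\}$. A gradient step with stepsize $\mu/C$ stays in this set, so $g\ge0$ implies $\|\nabla g\|^2\le C\eta/\mu$ there. On this set, then, $\|\nabla^2\hat g\|\le C$ and
\[
\|D^3\hat g\|\le C\big(\eta^{-2}\|\nabla g\|^3+\eta^{-1}\|\nabla g\|\,\|\nabla^2g\|+1\big)\le C .
\]
Outside it, $\hat g=g-\eta/2$. Finally, $h'(0)=h''(0)=0$ gives $\nabla^2\hat g(\theta_*)=0$.
\end{proof}

We answer the queries with a simulator. It knows $A^\top b$ and $\|b\|^2$, and otherwise makes only calls of the forms $s\mapsto Ws$, $s\mapsto Qs$ and $w\mapsto Q^\top w$. Whenever it computes $Qs$, it also computes $Ws$. Let $V$ be the current span of the inputs to $Q$. Let $\mathcal V$ be the final span of the inputs to $W$.

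\begin{lemma}[What remains hidden]\label{lem:hidden}
Suppose the simulator makes at most $c_2N$ calls and receives at most $N$ queries $(y,X)$, where $c_2\le\frac14$ is a constant. For large $N$, with probability at least $0.7$, \eqref{eq:good} holds together with
\begin{itemize}
\item[(i)] $\|P_{\mathcal V}y_0\|\le C\sqrt{c_2}\,\|y_0\|$;
\item[(ii)] $\|X'-P_VX'P_V\|\le6N^{-15/2}\|X\|_F$ at the time of each query.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We argue as in \cite{BHSW}. Condition on $Q$ and the algorithm's random seed. All information on $G$ comes from products $G^\top Gv_j$, where the $v_j$ are adaptively chosen and may be taken orthonormal, and $v_1=e_{N+1}$. Reveal $Gv_j$ as well. After $j$ products, consider the block of $G$ from $\{v_1,\dots,v_j\}^\perp$ to $\{Gv_1,\dots,Gv_j\}^\perp$. It is conditionally standard Gaussian, because only linear functionals orthogonal to it have been revealed. Its kernel is thus a uniformly random line.

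Let $\omega$ be a unit vector in $\ker G$. Its component orthogonal to $v_1,\dots,v_j$ lies on that line. Hence $\E\ip{v_{j+1},\omega}^2\le1/(N+1-j)$. Sum over $j$ and apply Markov's inequality with failure probability $0.1$. On \eqref{eq:good}, the first $N$ coordinates of $\omega$ form a multiple of $y_0$ of norm at least $\frac12$. This gives (i).

(ii) Condition on $G$ and the seed. Let $U$ be the current span of the inputs to $Q^\top$ and the outputs of $Q$. A rotation of $\R^D$ that fixes $U$ pointwise changes none of the answers so far. So the conditional law of $Q$ is invariant under such rotations. For any vector or matrix $Y$ determined by the past, it follows that
\[
\E\big[\|Q^\top P_{U^\perp}Y\|_F^2\mid\text{past}\big]\le\frac{2N}{D}\|Y\|_F^2 .
\]
Let $w_1,w_2,\dots$ be the normalized nonzero components of the inputs to $Q^\top$ orthogonal to the current $U$. They are orthonormal. With probability $1-O(N^{-6})$, we have $\|Q^\top w_j\|\le N^{-8}$ for all $j$, and $\|Q^\top P_{U^\perp}X\|\le N^{-8}\|X\|_F$ at all queries.

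Each $w\in U$ can be written $w=Qs+w'$ with $s\in V$ and $w'\in\operatorname{span}(w_j)$. On the event above, $\|Q^\top w'\|\le N^{-15/2}\|w'\|$. Also $\|w\|\ge\|(I-QQ^\top)w'\|\ge\frac12\|w'\|$. So $\|P_{V^\perp}Q^\top P_U\|\le2N^{-15/2}$. Therefore $\|P_{V^\perp}Q^\top X\|\le3N^{-15/2}\|X\|_F$, which implies (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Treat the output as one more query.

\textit{Simulation.} Given $(y,X)$, the simulator computes $Q^\top y$ and $WQ^\top y$. These determine $A^\top r$ and $\|r\|^2$. One more call gives $\nabla\Omega$. If $\|r\|^2+\Pi>3$, this is the exact answer.

Otherwise it needs $u$, which solves $(I+WX')u=A^\top r$. Freeze the current $V$ and let $\hat X=P_VX'P_V$. Both $\hat X$ and $W\hat X$ are known, because $Q$ and $W$ are known on $V$. Starting from $0$, the simulator performs $\lceil Cp\rceil$ steps of
\[
\tilde u\leftarrow(I+W\hat X)^{-1}\big(A^\top r-W(X'-\hat X)\tilde u\big).
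\]
Each step takes $O(1)$ calls. The simulator then evaluates $\nabla g$ with $\Gamma$ omitted and $u$ replaced by $\tilde u$, using \eqref{eq:dPhi} and $\Phi=\|r\|^2-\ip{A^\top r,X'u}$. If an inverse does not exist, it answers $0$. In total it makes $O(pn)\le c_2N$ calls, for a small constant $c_2$ and large $C_p$.

\textit{Accuracy.} Work on the event of Lemma~\ref{lem:hidden}, and consider a query with $\|r\|^2+\Pi\le3$. Since $Q^\top y\in\mathcal V$ and $\|y\|\le C\|y_0\|$, part (i) gives $\alpha\le\frac14$. So $\Gamma$ vanishes near the query, and $g\ge9\eta$ by \eqref{eq:gap}. Since $\varrho\le CN^{7/10}$, part (ii) gives $\|X'-\hat X\|\le N^{-6}$. Moreover,
\[
(I+W\hat X)^{-1}=I-A^\top(I+A\hat XA^\top)^{-1}A\hat X
\]
has norm at most $C\varrho$. Each step thus contracts the error by $N^{-5}$. As $\|u\|\le C$, the answer has error at most $N^{-49p-3}$.

At all other queries $g>\frac32\ge9\eta$. So at every query $\nabla\hat g=\nabla g$ and $\hat g\ge8\eta$.

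\textit{Overestimates.} Let $C_2$ be the bound on the Hessian from Lemma~\ref{lem:hard}, taken at least $18$. The oracle returns $C_2I$ wherever the $(k+1)$-st Hessian eigenvalue is at least $\frac1{16}$. Elsewhere it returns the truncation overestimate. Its error is at most $16C_2\sigma_{k+1}$.

We check that on our event the answer is always $C_2I$, so that the simulator can return it. If $\|r\|^2+\Pi>3$, the $y$-block of the Hessian dominates $2QWQ^\top$, and \eqref{eq:good} applies. Otherwise it dominates $2QA^\top J^{-1}AQ^\top$, as this holds for both $\Phi$ and $\Omega$. The matrix $A^\top J^{-1}A$ is within $O(N^{-6})$ of $A^\top(I+A\hat XA^\top)^{-1}A$, which differs from $W$ by rank at most $\dim V$. Since $k+1+\dim V\le\lfloor N/4\rfloor$, \eqref{eq:good} again gives $\sigma_{k+1}\ge\frac1{16}$.

By averaging, there is a fixed pair $(G,Q)$ satisfying \eqref{eq:good} for which the event has probability at least $0.7$ over the seed. Replace any simulated answer that violates the oracle's specification by a correct one. This changes nothing on the event.

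\textit{Scaling.} Take $f(\theta)=\lambda g_0(\varrho\theta/R)$ and $\epsilon=\lambda\eta$, with $g_0$ and $\lambda$ chosen as follows. Let $C_3\ge1$ be the bound on third derivatives from Lemma~\ref{lem:hard}. Let $\mu_*^2=L_HR/(\sigma\sqrt N)$, with $\mu_*=\infty$ if $\sigma=0$.
\begin{itemize}
\item If $1\le\mu_*\le N^{1/5}$, take $\mu=\mu_*$, $g_0=g$ and $\lambda=L_HR^3/(C_3\varrho^3)$. The Hessian at the minimizer has norm at most $2L_HR/(\varrho\mu)\le\sigma$. Also $\epsilon\ge cL_HR^3/(\mu N^{5/2})=c\sqrt{\sigma L_HR}\,R^2N^{-9/4}$.
\item If $\mu_*>N^{1/5}$, take $\mu=N^{1/5}$, $g_0=\hat g$ and the same formula for $\lambda$. The Hessian at the minimizer vanishes, and $\epsilon\ge cL_HR^3N^{-27/10}$.
\item If $\mu_*<1$, take $\mu=1$, $g_0=\|r\|^2$ and $\lambda=\sigma R^2/(18\varrho^2)$. This quadratic is simulated exactly, and its overestimate is always $C_2I$. By Lemma~\ref{lem:hidden}(i), every query has $g_0\ge(c_0/N)^2\|y_0\|^2/2\ge8\eta$ when $c_1$ is small. Here $\epsilon\ge c\sigma R^2N^{-2}$.
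\end{itemize}
In each case we obtained the largest term of $\cR_\sigma(N)$, so $\epsilon\ge c\cR_\sigma(N)$. Also $LR^2/\epsilon\le CN^2$, and hence $\cK\le N^{49}$. The gradient error is at most $(\lambda\varrho/R)N^{-49p-3}\le\cK^{-p}\epsilon/R$. Enlarging $C_p$ completes the proof.
\end{proof}

The quadratic case also explains the additive $k$ in Theorem~\ref{thm:upper}. If $C_pn\le k$, that instance satisfies A2 with $\sigma=0$, yet $n$ gradients leave a gap of order $LR^2/n^2$.

\section{Detailed implementation}\label{sec:impl}

We return to the notation of Section~\ref{sec:alg}. For large $p_0$, the gradient errors are at most $\beta:=e^{-q}$.

\begin{lemma}[Probe]\label{lem:probe}
At any state, $O(q^4)$ gradients suffice to produce $(\hat\kappa,g,b)$ with $\Lambda/2\le\hat\kappa\le4(L+\Lambda)$ and $\|g\|,\|b\|\le4L$, and with the following property. The output can be coupled with an ideal probe so that, except with negligible probability, $\hat\kappa$ is the same and $g,b$ differ negligibly. Consequently the expectations of functions of $(\hat\kappa,g,b)$ used in Section~\ref{sec:upper} change negligibly.
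\end{lemma}
\begin{proof}
Assume first that products with $K$ are exact. Let $Z=\kappa^q$, and let $Y=u^\top K^qu$ for a standard Gaussian $u$. One copy of $Y$ costs $q$ products. The variable $Y/Z$ is a convex combination of squared standard Gaussians. Hence $\E Y=Z$, $\E Y^2\le3Z^2$ and $\E e^{Y/(4Z)}\le\sqrt2$. By Paley--Zygmund, $Y\ge Z/2$ with probability at least $\frac1{12}$.

Let $\bar Z$ be $3q$ times the maximum of $q$ independent copies. Except with negligible probability, $qZ\le\bar Z\le4q^2Z$. Condition on such a value. Following \cite{Hu}, run a Poisson process of rate $\bar Z$. Keep each arrival with probability $\min\{1,Y/\bar Z\}$, using a fresh copy of $Y$.

The time $\zeta$ of the first kept arrival is exponential with rate $\E\min\{Y,\bar Z\}=(1-O(e^{-cq}))Z$. Its law is thus at negligible total variation distance from that of $\xi/Z$. Except with negligible probability, it is among the first $q^3$ arrivals, and we stop there. Set $\hat\kappa=\zeta^{-1/q}$ and form $v,g,b$ with a fresh $u$. Clip the outputs to the stated ranges. This matters only with negligible probability, since $\|\nabla f(x)\|\le2L$ and typically $\|v\|\le qt\le1$.

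In fact we use gradient differences with step length $2\sqrt\beta$. They compute $Kw$ with error at most $2\sqrt\beta\|w\|$. For $j\le q$, the error in $K^ju$ is then at most $((\kappa+2\sqrt\beta)^j-\kappa^j)\|u\|$, a negligible multiple of $\kappa^j\|u\|$. So $Y/Z$ and $v$ are computed with negligible error. The bounds on $\bar Z$ persist, and the thinning decisions can be coupled to agree except with negligible probability. Since $\nabla f$ is $L$-Lipschitz, $g$ and $b$ have negligible errors.

For the last claim, note that $\M\succeq I$ and $x,x',\theta_*\in\cB$. On the clipped range, every function in question is bounded by $(\cK N)^C$ and is $(\cK N)^C$-Lipschitz in $(g,b)$. Under the ideal probe it has second moment at most $(\cK N)^C$. Cauchy--Schwarz handles the exceptional event.
\end{proof}

\begin{lemma}[Proximal step]\label{lem:prox}
A pair $(x_i,\nu_i)$ satisfying \eqref{eq:prox} can be found with at most $Cq\,(r_{i-1}+\|s_i\|_{\M_{i-1}}/\Lambda_i)$ gradients.
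\end{lemma}
\begin{proof}
Write $\M=\M_{i-1}$, $\Lambda=\Lambda_i$ and $\varphi(x)=f(x)+\frac\Lambda2\|x-y_i\|_{\M}^2$. Let $\tilde\nabla\varphi$ denote the computed gradient. For $\lambda=2\Lambda,4\Lambda,\dots$, start at $y_i$ and take $q\lambda/\Lambda$ steps
\[
x^+=\argmin_{x'\in\cB}\Big\{\ip{\tilde\nabla\varphi(x),x'}+\frac\lambda2\|x'-x\|_{\M}^2\Big\}.
\]
These are Newton steps for $\varphi$ with the trial overestimate $\lambda\M$. The vector $\nu=\lambda\M(x-x^+)-\tilde\nabla\varphi(x)$ is normal to $\cB$ at $x^+$. After the last step, accept $(x^+,\nu)$ if $\|\tilde\nabla\varphi(x^+)+\nu\|_{\M^{-1}}\le t^2/2$. Acceptance implies \eqref{eq:prox}.

Let $\hat x$ minimize $\varphi$ over $\cB$, and put $\ell=\|\hat x-y_i\|_{\M}$. Then $\Lambda\ell^2/2\le f(y_i)-f^*\le2L$. We also have $\|y_i-x_{i-1}\|\le2/N\le\Lambda$. On the set $\{\|x-\hat x\|_{\M}\le\ell+\Lambda\}$, Lipschitz continuity of the Hessian therefore gives
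\[
\Lambda\M\preceq\nabla^2\varphi\preceq\lambda_*\M,\qquad\lambda_*:=\kappa_{i-1}+2\ell+2\Lambda .
\]
Consider the first $\lambda\ge\lambda_*$. Each step multiplies the $\M$-distance to $\hat x$ by at most $1-\Lambda/\lambda$ and adds at most $\beta/\lambda$. So the iterates stay in this set, and the last two are at negligible distance from $\hat x$. The residual is at most $2\lambda\|x^+-x\|_{\M}+2\beta$, which is negligible, and the pair is accepted.

The total cost is $O(q\lambda_*/\Lambda)$. Strong convexity and \eqref{eq:prox} give $\ell\le\|s_i\|_{\M}+t^2/\Lambda\le\|s_i\|_{\M}+\Lambda$. Together with $\kappa_{i-1}\le2r_{i-1}\Lambda$, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ag26} A. Agafonov, A. Ashabokov, A. D'yakonov, M. Tak\'a\v{c}, A. Gasnikov, D. Kamzolov. Optimal parameter-free second-order acceleration with inexact Hessians under generalized smoothness. arXiv:2609.32977.
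\bibitem{Ag24} A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Tak\'a\v{c}. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
\bibitem{AJS} K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. arXiv:2305.15659.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{AINE} L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520.
\bibitem{CETW} Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. Comm. Pure Appl. Math., 2025.
\bibitem{DS} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
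\bibitem{DSJ} N. Doikov, S. Stich, M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. ICML, 2024.
\bibitem{DL} D. Duan, H. Lyu. Regularized overestimated Newton. arXiv:2509.21684.
\bibitem{Ed} A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9, 1988.
\bibitem{SAM} P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
\bibitem{GTD} B. Goujaud, A. Taylor, A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033.
\bibitem{HAK} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69, 2007.
\bibitem{Hu} M. Huber. A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms 50, 2017.
\bibitem{JM} R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. NeurIPS, 2023.
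\bibitem{Lan} G. Lan. An optimal method for stochastic composite optimization. Math. Program. 133, 2012.
\bibitem{LZXYF} Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
\bibitem{Mi} K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. SIAM J. Optim. 33, 2023.
\bibitem{MS} R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.
\bibitem{Ne} Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. Math. Program. 110, 2007.
\bibitem{Tu} N. Tupitsa. CaCuTe meets SESOP: better theory and practice with Lipschitz Hessians. arXiv:2610.06557.
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
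\bibitem{ZLJ} H. R. Zhang, D. Li, H. Ju. Noise stability optimization for finding flat minima: a Hessian-based regularization approach. arXiv:2306.08553.
\bibitem{ZCLZ} X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222.
\end{thebibliography}

\end{document}
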